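# A Finite Basis for Instrumentality Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl's instrumental inequality is a single formula that applies whatever the domains of the treatment and the outcome. Bonet showed that it is not complete. We ask whether, for an instrument with $l$ values, finitely many formulas of the same kind are complete for all treatments and outcomes, discrete or continuous. We show that they are, and we determine how large such a list must be. Every violation of the model survives some grouping of the outcome into $l!$ cells per treatment value, and $(l-6)!$ cells can be necessary. The shortest complete list has $2^{2^{l+O(\log l)}}$ members, and tests with doubly exponential integer coefficients cannot be avoided. The lower bounds already hold for a binary treatment.

## 1 Introduction

Suppose that a variable $Z$ with $l$ values is proposed as an instrument for the effect of a treatment $X$ on an outcome $Y$. Pearl [10] showed that the proposal must be rejected unless

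$$\max_x \sum_y \max_z P(x,y|z)\le 1. \tag{1}$$

Bonet [1] studied the polytope $\mathsf B(l,m,n)$ of distributions compatible with the model when $Y$ has $m$ values and $X$ has $n$. He found a new test for $\mathsf B(3,2,2)$, observed that a test remains necessary when the domains are permuted or enlarged, and reported further tests that he could not describe simply.

This suggests a converse question. Fix $l$ and let $m$ and $n$ grow. Do new kinds of test keep appearing, or does a finite stock generate all of them? The question has a practical side. Bonet's test for a continuous outcome begins by partitioning the real line, and one would like to know how many cells a partition needs if no violation is to be lost.

Complete tests in closed form are known in special cases. Binary instruments are treated by Kitagawa [7], Kwon and Roth [8] and Miranda [9], and binary $X$ and $Y$ by Kédagni and Mourifié [6]. Gunsilius [4] proved that there is nothing to test when $X$ has no atoms. For general finite domains, Song et al. [12] characterize compatibility by a linear system in $m^n$ unknowns, and Kaido and Ponomarev [5] derive inequalities from a graph of potential responses. Both descriptions grow with the domains. Boushehrian et al. [2] show that the number of irredundant linear inequalities is exponential in $m$. That does not decide our question, since (1) alone stands for $nl^m$ linear inequalities.

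We prove that for each $l$ a finite list of formulas like (1), which we call *schemes*, is complete for all real-valued $X$ and $Y$. We also prove the following.

- The number of outcome cells needed per treatment value lies between $(l-6)!$ and $l!$. Inequality (1) needs only $l$.
- The length $N_l$ of the shortest complete list satisfies $\log_2\log_2N_l=l+O(\log l)$.
- Some violations are detected only by integer tests whose right-hand side is at least the Fibonacci number of index $2^{l-6}$. The tests of Pearl and Bonet have right-hand sides 1 and 2.

Section 2 defines schemes, and Section 3 constructs the finite list. Section 4 derives the three lower bounds from one lemma about functions on a cube. Section 5 passes to arbitrary distributions and answers the question about partitions.

## 2 Model and Schemes

Let $\mathcal Z$ be a set of $l\ge2$ values, and let $P$ specify a law of $(X,Y)\in\mathbb R^2$ for each $z\in\mathcal Z$. We call $P$ *compatible* if there are a random variable $U$ and measurable functions $g,h$ such that, for each $z$, this is the law of

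$$X=g(z,U),\qquad Y=h(X,U).$$

When the domains are finite, $P$ is a *table* $F(x,y,z)=P(x,y|z)$. A *response* is a pair of functions $g:\mathcal Z\to\mathcal X$ and $h:\mathcal X\to\mathcal Y$. Its table has a one at each entry $(g(z),h(g(z)),z)$ and zeros elsewhere. The set $\mathsf B(l,m,n)$ of compatible tables is the convex hull of the tables of responses [1].

For $v\in\mathbb R^{\mathcal Z}$ and $A\subseteq\mathcal Z$, write $v(A)=\sum_{z\in A}v(z)$, and let $v_+$ be the positive part of $v$. Let $\mu$ be a finite measure that dominates the $l$ laws of $Y$. Denote by $f_x(y)\in\mathbb R_+^{\mathcal Z}$ the vector of $\mu$-densities of the measures $P(X=x,Y\in\cdot\,|z)$.

A *scheme* $(V_1,\dots,V_k;\alpha)$ consists of finite nonempty sets $V_i\subset\mathbb R_+^{\mathcal Z}$ and a number $\alpha$ such that

$$\sum_z\max_i v_i(z)\le\alpha\qquad\text{for all }v_1\in V_1,\dots,v_k\in V_k. \tag{2}$$

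Its *width* is $k$ and its *depth* is $\max_i\#V_i$. We say that $P$ *passes* the scheme if

$$\sum_{i=1}^k\int\max_{v\in V_i}\,v\cdot f_{x_i}(y)\,\mu(dy)\le\alpha\qquad\text{for all distinct }x_1,\dots,x_k\in\mathbb R, \tag{3}$$

and that it *fails* otherwise. A scheme makes no reference to $m$ or $n$.

For example, let $e_z$ denote the unit vectors. Pearl's inequality is the scheme $(\{e_1,\dots,e_l\};1)$. Bonet's inequality [1, Eq. (11)] comes from $(\{e_1+e_2,e_3\},\{e_1,e_2\};2)$. The exponentially many inequalities of [2, Theorem 6] all come from the schemes

$$\big(\{\mathbf 1_J-e_j:j\in J\},\ \{\mathbf 1_J,e_z\};\ \#J\big),\qquad z\notin J\ne\emptyset.$$

There are fewer than $l2^{l-1}$ of these, and they have depth at most $l$.

**Lemma 1** *A compatible $P$ passes every scheme.*

*Proof:* Choose measurable maximizers $v_{i,y}\in V_i$ in (3). The left-hand side equals

$$E\sum_z\sum_i\mathbf 1[g(z,U)=x_i]\;v_{i,h(x_i,U)}(z).$$

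For each $z$ at most one indicator is nonzero. By (2), the double sum is at most $\alpha$. ■

### 2.1 Instances

On finite domains a scheme abbreviates finitely many linear tests $\sigma\cdot F\le\alpha$, its *instances*. To form one, choose distinct reals $x_1,\dots,x_k$. For each $x_i\in\mathcal X$ and each $y$, choose the *column* $\sigma(x_i,y,\cdot)$ from $V_i$, and set all other columns to zero. A table fails the scheme exactly when it violates an instance. Besides relabeling and extension as in [1], this lets several outcomes share a column, as in Pironio's lifting of Bell inequalities [11].

Conversely, take any linear inequality that holds on $\mathsf B(l,m,n)$. Adding multiples of the equations $\sum_{x,y}F(x,y,z)=1$ makes its coefficients nonnegative. It is then an instance of a scheme of width $n$ and depth at most $m$, whose sets consist of its own columns. In particular, every incompatible table fails some scheme.

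A list of schemes is *complete* for a class of distributions if every incompatible member of the class fails a scheme in the list.

## 3 A Finite Complete List

Say that one scheme *dominates* another if every $P$ that fails the second also fails the first. We bound the width, then the depth, and finally the number of schemes. A crude bound on the width is enough for our purposes.

**Lemma 2** *Every scheme is dominated by one of width at most $l^2$.*

*Proof:* Append $l$ sets equal to $\{0\}$, which changes neither (2) nor (3). Put $r_i(z)=\max_{v\in V_i}v(z)$. For each $z$, let $R_z$ consist of $l$ indices with the largest values of $r_i(z)$, and let $\theta(z)$ be the least of these $l$ values. Define

$$V_i'=\{(v-\theta)_+:v\in V_i\},\qquad\alpha'=\alpha-\theta(\mathcal Z).$$

If $i\notin\bigcup_zR_z$ then $V_i'=\{0\}$, and this set can be dropped. At most $l^2$ sets remain.

To check (2), take $v_i\in V_i$ and let $T=\{z:\max_iv_i(z)>\theta(z)\}$. Assign to each $z\in T$ a maximizing index. Then assign to each $z\notin T$, in turn, an index $i\in R_z$ not assigned so far, and replace $v_i$ by a vector attaining $r_i(z)$. Such an index exists because fewer than $l$ have been assigned. Condition (2) for the modified vectors gives, in terms of the original ones,

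$$\sum_{z\in T}\max_iv_i(z)+\theta(\mathcal Z\setminus T)\le\alpha.$$

This is (2) for the new scheme.

Finally, $v\le(v-\theta)_++\theta$ and $\sum_iP(X=x_i|z)\le1$. So the left-hand side of (3) decreases by at most $\theta(\mathcal Z)$. ■

For a set function $c$ on $\mathcal Z$ with $c(\emptyset)=0$, let

$$K(c)=\{v\in\mathbb R^{\mathcal Z}:v(A)\le c(A)\text{ for all }A\subseteq\mathcal Z\}.$$

The next proof uses a volume argument familiar from the theory of 0/1-polytopes [14].

**Lemma 3** *The polyhedron $K(c)$ has at most $l!$ vertices. Given a scheme, put $c_i(A)=\max_{v\in V_i}v(A)$. Replacing each $V_i$ by the vertex set of $K(c_i)$ gives a dominating scheme.*

*Proof:* The normal cone at a vertex of $K(c)$ contains $l$ linearly independent vectors $\mathbf 1_A$. Together with the origin they span a simplex in $[0,1]^l$ of volume at least $1/l!$. Normal cones at distinct vertices have disjoint interiors, so there are at most $l!$ vertices.

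Since $c_i$ is monotone, $v\in K(c_i)$ implies $v_+\in K(c_i)$. Also $2v-v_+\le v$, so $2v-v_+\in K(c_i)$. Hence a vertex satisfies $v=v_+$.

For any $v_i\in K(c_i)$, the left-hand side of (2) equals $\sum_iv_i(A_i)$ for some partition $(A_i)$ of $\mathcal Z$. This is at most $\sum_ic_i(A_i)\le\alpha$, so the vertex sets form a scheme.

It dominates the original because $V_i\subseteq K(c_i)$, and a nonnegative linear form attains its maximum over $K(c_i)$ at a vertex. ■

**Theorem 4 (Finite basis)** *For each $l$ there is a computable list $\mathcal L_l$ of at most $2^{O(l^42^l)}$ rational schemes, of width at most $l^2$ and depth at most $l!$, such that every $P$ that fails some scheme fails one in $\mathcal L_l$. In particular, $\mathcal L_l$ is complete for all finite domains of $X$ and $Y$.*

*Proof:* Let $k=l^2$. Call a tuple of set functions $c=(c_1,\dots,c_k)$ *admissible* if

$$c_i(A)\ge0,\qquad\sum_ic_i(A_i)\le1\quad\text{for pairwise disjoint }A_1,\dots,A_k. \tag{4}$$

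An admissible $c$ defines a scheme $S(c)$ with $\alpha=1$. Its $i$th set consists of the nonnegative vertices of $K(c_i)$, or is $\{0\}$ if there are none. Its depth is at most $l!$.

A *basis* $\beta$ is a family of $l$ subsets of $\mathcal Z$ with linearly independent indicators. Let $v_{i\beta}(c)$ be the solution of $v(A)=c_i(A)$, $A\in\beta$. It is linear in $c$. It is a nonnegative vertex of $K(c_i)$ exactly when

$$v_{i\beta}(c)\ge0,\qquad v_{i\beta}(c)(A)\le c_i(A)\quad\text{for all }A. \tag{5}$$

There are at most $2^{l^2}$ bases. So (4) and all the systems (5) comprise $2^{O(l^2)}$ rational linear inequalities in at most $l^22^l$ unknowns. Let $\mathcal L_l$ consist of the schemes $S(c)$ for those admissible $c$ that are uniquely determined by turning some of these inequalities into equations. At most $l^22^l$ equations are needed for each, which gives the bound on $\#\mathcal L_l$.

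Suppose that $P$ fails a scheme. By Lemma 2 and padding we may take its width to be $k$. Its $\alpha$ is positive, since otherwise all its vectors vanish, so we may scale it to have $\alpha=1$. By Lemma 3, $P$ fails $S(c)$ for some admissible $c$. Thus there are distinct $x_i$ and measurable choices of bases $\beta(i,y)$, each satisfying (5) at $c$, such that the linear function

$$L(c')=\sum_i\int v_{i\,\beta(i,y)}(c')\cdot f_{x_i}(y)\,\mu(dy)$$

has $L(c)>1$.

Consider the polytope defined by (4) and by (5) for the chosen pairs $(i,\beta)$. It contains $c$, so it has a vertex $c^*$ with $L(c^*)>1$. Then $S(c^*)\in\mathcal L_l$. Each $v_{i\,\beta(i,y)}(c^*)$ belongs to its $i$th set, so $P$ fails it. ■

## 4 Lower Bounds

In this section a *complete list* is a finite list that is complete for binary $X$ and finite $Y$. Write $l=d+2$ and $\mathcal Z=\{1,\dots,d\}\cup\{z_0,z_1\}$. The values $z_0$ and $z_1$ will force the treatments 0 and 1, like the dummy inputs of Van Himbeeck et al. [13].

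Identify subsets $S\subseteq\{1,\dots,d\}$ with vertices of the cube $\{0,1\}^d$. A vector $v$ defines an affine function on the cube, and a finite set $V$ defines a maximum of affine functions:

$$\hat v(S)=v(S\cup\{z_0\}),\qquad w_V=\max_{v\in V}\hat v.$$

Let $w$ be any real function on the cube. A *lower cell* of $w$ is a nonempty set $\{S:a(S)=w(S)\}$, where $a$ is affine and $a\le w$. An *upper cell* is defined in the same way with $a\ge w$. These are the cells of the two regular subdivisions induced by $w$ [3].

A face of the cube on which $w$ is affine is a cell of both kinds. To see this, extend the affine function and add or subtract a large multiple of the Hamming distance to the face. In particular, every singleton is a cell of both kinds.

The following lemma says that a complete list must imitate the cells of every function.

**Lemma 5** *Let $w$ be a function on the cube. Let $\Lambda$ be a linear functional that vanishes on affine functions and has $\Lambda(w)>0$. Then every complete list contains a scheme with a set $V$ such that:*

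*(a) $\Lambda(w_V)>0$;*

*(b) for each lower cell $E$ of $w$, some $v\in V$ has $\hat v=w_V$ on $E$;*

*(c) for each upper cell $G$ of $w$, some affine $b'\ge w_V$ has $b'=w_V$ on $G$.*

*Proof:* Use the lower cells $E$ as outcomes for treatment 0 and the upper cells $G$ as outcomes for treatment 1. Fix affine functions $a_E\le w\le b_G$ that define them. Let $[E,G,S]$ be the table of the response with $h(0)=E$, $h(1)=G$ and $g^{-1}(0)=S\cup\{z_0\}$. Call it a *contact* if $S\in E\cap G$. Let $F_0$ be the average of all contacts.

Every affine function of $S$ can be written as $v(S\cup\{z_0\})$, and also as $v(S^c\cup\{z_1\})$, where $S^c=\{1,\dots,d\}\setminus S$. So there is an array $\tau$ whose columns satisfy

$$\tau(0,E,S\cup\{z_0\})=a_E(S),\qquad\tau(1,G,S^c\cup\{z_1\})=-b_G(S).$$

Then $\tau\cdot[E,G,S]=a_E(S)-b_G(S)\le0$, with equality for contacts.

Write $\Lambda(f)=\sum_S\lambda_Sf(S)$. Let $\Delta$ be the array with entry $\lambda_S$ at $(0,\{S\},z)$ for each $z\in S\cup\{z_0\}$, and zeros elsewhere. For each $z$ its entries sum to zero, because $\Lambda$ vanishes on affine functions. Its support lies in that of $F_0$. Hence $F_\varepsilon=F_0+\varepsilon\Delta$ is a table for small $\varepsilon>0$.

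Because of its support, $F_\varepsilon$ could only be a mixture of responses of the form $[E,G,S]$. But $\tau\cdot F_\varepsilon=\varepsilon\Lambda(w)>0$. So $F_\varepsilon$ is incompatible.

The list has finitely many instances on these domains. One of them, $(\sigma,\alpha)$, is therefore violated by $F_\varepsilon$ along a sequence $\varepsilon\to0$. Thus $\sigma\cdot F_0\ge\alpha$. Since no response violates an instance, we get

$$\sigma\cdot[E,G,S]=\alpha\ \text{ for every contact},\qquad\sigma\cdot\Delta>0.$$

The columns $v_E=\sigma(0,E,\cdot)$ are not all zero, so they come from a set $V$ of the scheme. Put $b'_G(S)=\alpha-\sigma(1,G,S^c\cup\{z_1\})$. By (2),

$$\hat v_E\le w_V\le b'_G,$$

and equality holds throughout on $E\cap G$. Every $S$ lies in cells of both kinds, which proves (b) and (c). Finally, $\Lambda(w_V)=\sum_S\lambda_S\hat v_{\{S\}}(S)=\sigma\cdot\Delta>0$. ■

A suitable $\Lambda$ exists whenever $w$ is not affine. We now apply the lemma to three kinds of function.

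### 4.1 Depth

A strictly concave function of $\#S$ has a lower cell for every ordering of the coordinates. This alone is not enough, because such a function is a sum of concave functions with one kink each, and those have few cells. We add four coordinates whose upper cells force all the kinks to appear together.

**Theorem 6** *For $l\ge8$, every complete list contains a scheme of depth at least $(l-6)!$.*

*Proof:* Let $s=l-6$, so that $d=s+4$. Write a vertex as $(S,u)$ with $S\subseteq\{1,\dots,s\}$ and $u\in\{0,1\}^4$. Put $t=\#S$ and $r=u_1+2u_2-u_3-2u_4$. Define affine functions

$$q_j=\begin{cases}j-t&j\text{ odd},\\ j+r-t&j\text{ even},\end{cases}\qquad 1\le j\le s-1.$$

Let $b_0=0$ and $b_k=q_1+\dots+q_k$, and set

$$w=\min_{0\le k\le s-1}b_k.$$

On the face $u=0$ we have $w=-t(t-1)/2$, so $w$ is not affine. Take $V$ from Lemma 5. Each $b_k$ meets $w$ at $u=0$, $t=k$. So by (c) there are affine functions $b'_k$ that equal $w_V$ wherever $b_k=w$. We show that $w_V$ is a positive multiple of $w$ plus an affine function.

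If $|r|\le1$, the sequence $q_1,q_2,\dots$ is nondecreasing. So at a vertex with $|r|\le1$ and $q_k=0$, both $b_{k-1}$ and $b_k$ equal $w$. Such vertices include all $(S,0)$ with $\#S=k$, and these span an affine space of dimension $s-1$. They also include a vertex with each of

$$u=1000,\quad0010,\quad0110,\quad1001.$$

These four vectors are linearly independent, so the vertices span the hyperplane $q_k=0$. Hence there are numbers $\gamma_k$ with

$$b'_k-b'_{k-1}=\gamma_kq_k,\qquad1\le k\le s-1.$$

Now let $1\le k\le s-2$. If $k$ is even, take a vertex with $r=3$ and $t=k+2$. If $k$ is odd, take one with $r=-3$ and $t=k-1$. In both cases

$$q_j<0\ \ (j<k),\qquad q_k=1,\qquad q_{k+1}=-1,\qquad q_j>0\ \ (j>k+1).$$

Thus $b_{k-1}=b_{k+1}=w$ at this vertex, and there $0=b'_{k+1}-b'_{k-1}=\gamma_k-\gamma_{k+1}$. So the $\gamma_k$ have a common value $\gamma$. It follows that $b_k'=b_0'+\gamma b_k$ for all $k$, and so $w_V=b'_0+\gamma w$. By (a), $\gamma>0$.

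For a permutation $\pi$ of $\{1,\dots,s\}$, let

$$a_\pi(S,u)=-\sum_{z\in S}(\pi(z)-1)-M(u_1+u_2+u_3+u_4).$$

For large $M$ we have $a_\pi\le w$. Equality holds at the $s+1$ vertices $(\pi^{-1}\{1,\dots,t\},0)$, $0\le t\le s$, which affinely span the face $u=0$. By (b), some $v_\pi\in V$ satisfies $\hat v_\pi=b'_0+\gamma a_\pi$ on that face. These $s!$ vectors are distinct. ■

### 4.2 Length

**Theorem 7** *For $l\ge4$, every complete list has at least $2^{2^{l-3}}/(4l^3\,l!)$ members.*

*Proof:* Let the list have $N$ members. By Lemmas 2 and 3 we may assume that each has width at most $l^2$ and depth at most $l!$.

Let $w$ be a $\{0,1\}$-valued function on the cube that is not affine. There are $2^{2^d}-2d-2\ge2^{2^d-1}$ of these. The set $\{w=0\}$ is a lower cell and $\{w=1\}$ is an upper cell. Lemma 5 gives a set $V$, a vector $v\in V$ and an affine $b'$ with $\hat v\le w_V\le b'$. The first inequality is tight on $\{w=0\}$ and the second on $\{w=1\}$.

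Since $w_V$ is not affine, $b'-\hat v$ is not identically zero. Being affine and nonnegative, it is strictly positive on some facet $\Phi$ of the cube. For $S\in\Phi$, therefore, $w(S)=0$ if and only if $w_V(S)=\hat v(S)$.

So $w$ is determined by $V$, $v$, $\Phi$ and its $2^{d-1}$ values outside $\Phi$. This gives

$$2^{2^d-1}\le N\cdot l^2\cdot l!\cdot2d\cdot2^{2^{d-1}},$$

and the bound follows. ■

With Theorem 4, this shows that $\log_2\log_2N_l=l+O(\log l)$. Counting schemes only up to permutations of $\mathcal Z$ saves a factor of at most $l!$, which does not affect the estimate.

### 4.3 Coefficients

A *test* in the sense of [1] is an inequality $\tau\cdot F\le\alpha$ with nonnegative integer coefficients and a positive integer $\alpha$. It is *necessary* if it holds on $\mathsf B(l,m,n)$. Let $\varphi_j$ be the Fibonacci numbers, with $\varphi_1=\varphi_2=1$.

**Theorem 8** *For $l\ge6$, some incompatible table with binary $X$ satisfies every necessary test with $\alpha<\varphi_{2^{l-6}}$.*

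*Proof:* Put $j=2^{l-6}$. There are finitely many integer schemes of width 2 with $\alpha<\varphi_j$, because (2) bounds their entries by $\alpha$. If the theorem were false, they would form a complete list.

Write the cube as $\{0,1\}^{d-3}\times\{0,1\}^3$. Order the first factor along a Hamiltonian path $\omega_0,\dots,\omega_{2j-1}$. Define triples $(A_t,B_t,C_t)$ by starting from $(1,1,1)$ and performing one of the following assignments at each step, in cyclic order:

$$C\leftarrow A+B,\qquad A\leftarrow C,\qquad C\leftarrow A+B,\qquad B\leftarrow C.$$

Then $C_{2j-1}=\varphi_{j+2}$. Let $w(\omega_t,u)$ equal $A_t,B_t,C_t$ for $u=100,010,110$ respectively, and zero for the other five values of $u$.

For these three values of $u$, define

$$\Lambda_{t,u}(f)=f(\omega_t,u)-f(\omega_t,u+001)-f(\omega_t,000)+f(\omega_t,001).$$

These functionals vanish on affine functions, and their values on $w$ are $A_t,B_t,C_t$. Apply Lemma 5 with $\Lambda=\Lambda_{0,100}$, and let $A'_t,B'_t,C'_t$ be their values on $w_V$. By (b), $w_V$ is affine on every square face on which $w$ is affine. This has three consequences.

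*(i)* If $C_t=A_t$, then $C'_t=A'_t$, by the square $u_1=1$ at $\omega_t$. Likewise $C_t=B_t$ implies $C'_t=B'_t$.

*(ii)* If $C_t=A_t+B_t$, then $C'_t=A'_t+B'_t$, by the squares $u_3=0$ and $u_3=1$.

*(iii)* A step changes $w$ at only one $u$, and the other seven vertices of $\{0,1\}^3$ form a connected graph. By the squares joining $\omega_t$ to $\omega_{t+1}$, the difference $w_V(\omega_{t+1},\cdot)-w_V(\omega_t,\cdot)$ is constant on those seven. So the two unassigned variables keep their primed values.

Thus the primed triple starts at $(\kappa,\kappa,\kappa)$ for some $\kappa$ and obeys the same recursion. The function $w_V$ takes integer values in $[0,\alpha]$, so $\kappa\ge1$ by (a), and

$$2\alpha\ge C'_{2j-1}=\kappa\,\varphi_{j+2}\ge2\varphi_j.$$

This contradicts $\alpha<\varphi_j$. ■

Bonet obtained the variations of his inequality by selecting nodes in a graph whose nodes are the probabilities $P(x,y|z)$, and wondered whether other tests arise in this way. A sum of distinct probabilities is at most $l$. So for large $l$, Theorem 8 shows that no rule for selecting nodes can yield a complete family of tests, even if the nodes may carry integer weights exponential in $l$.

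## 5 The Case of Continuous $X$ and $Y$

We now allow arbitrary laws. The treatment may have infinitely many atoms as well as a continuous part.

**Theorem 9** *Let $Z$ have $l$ values, and let $X$ and $Y$ be real-valued. Then $P$ is compatible if and only if it passes every scheme in $\mathcal L_l$.*

*Proof:* Necessity is Lemma 1. Suppose that $P$ passes $\mathcal L_l$. By Theorem 4, it passes every scheme.

Let $x_1,x_2,\dots$ be the values that are atoms of $X$ for some $z$. Put $\xi=i$ if $X=x_i$, and $\xi=0$ if $X$ is none of these.

Fix $j$. Partition the line into two tails and finitely many intervals of length at most $1/j$ that cover $[-j,j]$. For $1\le i\le j$ and a cell $I$ of this partition, let $F_j(i,I,z)=P(\xi=i,Y\in I|z)$. A *partial response* is a response in which $g$ is defined only on a subset of $\mathcal Z$.

We claim that $F_j$ is a mixture of partial responses. Otherwise some $\tau$ has $\tau\cdot F_j>\alpha$, where $\alpha$ is the maximum of $\tau$ over partial responses. This maximum is the same for $\tau_+$, since any $z$ can be deleted from a partial response. The columns of $\tau_+$ then form a scheme that $P$ fails, a contradiction.

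Draw a partial response from the mixture. If it assigns $(i,I)$ to $z$, draw $(\xi_z,Y_z)$ from $P(\cdot\,|\,\xi=i,Y\in I,z)$. If it omits $z$, draw from $P(\cdot\,|\,\xi\notin\{1,\dots,j\},z)$. This is a coupling of the $l$ laws of $(\xi,Y)$. In it, $1\le\xi_z=\xi_{z'}\le j$ implies that $Y_z$ and $Y_{z'}$ lie in the same cell.

These couplings have fixed marginals, so a subsequence converges weakly to a coupling. For $i\ge1$ and $M,\delta>0$, the open set

$$\{\xi_z=\xi_{z'}=i,\ |Y_z|<M,\ |Y_z-Y_{z'}|>\delta\}$$

is null for all large $j$, and hence null in the limit. So in the limit, $\xi_z=\xi_{z'}\ge1$ implies $Y_z=Y_{z'}$ almost surely.

Set $X_z=x_{\xi_z}$ when $\xi_z\ge1$. When $\xi_z=0$, draw $(X_z,Y_z)$ afresh from $P(\cdot\,|\,\xi=0,z)$, independently for each $z$. These fresh treatment values have atomless laws, so almost surely none coincides with another $X_{z'}$. Thus $X_z=X_{z'}$ implies $Y_z=Y_{z'}$ almost surely.

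Take $U=(X_z,Y_z)_{z\in\mathcal Z}$ and $g(z,U)=X_z$. Let $h(x,U)=Y_z$ for the first $z$ with $X_z=x$, and let $h(x,U)=0$ if there is none. This model generates $P$. ■

When $X$ has no atoms, the left-hand side of (3) is zero. We then recover, for finite $Z$, the non-testability result of [1, 4].

Finally, we return to partitions. A *grouping into $b$ cells* replaces $Y$ by a measurable function $c(X,Y)\in\{1,\dots,b\}$. The partition of the outcomes may thus depend on the treatment value. A grouping of a compatible distribution is compatible, since $h(x,u)$ can be replaced by $c(x,h(x,u))$.

**Corollary 10** *Every incompatible $P$ has an incompatible grouping into $l!$ cells. For $l\ge8$, there is an incompatible $P$ with binary $X$ all of whose groupings into fewer than $(l-6)!$ cells are compatible.*

*Proof:* An incompatible $P$ fails a scheme in $\mathcal L_l$ at some $x_1,\dots,x_k$. Let $c(x_i,y)$ be the index of a vector of $V_i$ that attains the maximum in (3), and let $c=1$ for other treatment values. The grouped distribution fails the same scheme.

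For the second claim, let $b=(l-6)!-1$. The polytope $\mathsf B(l,b,2)$ is defined by finitely many inequalities. By Section 2.1 they give finitely many schemes of depth at most $b$. A table with an incompatible grouping into $b$ cells violates an instance of one of them. By Theorem 6 these schemes are not a complete list, so some incompatible table has no such grouping. ■

## 6 Summary

Once the number of instrument values is fixed, enlarging the treatment and the outcome eventually produces no new kind of test. One finite list of inequalities of Pearl's form decides compatibility for discrete, continuous and mixed variables. The price is paid in $l$: the list needs $(l-O(1))!$ outcome cells, $2^{2^{l+O(\log l)}}$ members, and doubly exponential integer coefficients, even for a binary treatment.

The partitions in Corollary 10 depend on $P$. The lower bounds concern exact completeness, and the violations that witness them may be very small. We leave open the exact number of cells between $(l-6)!$ and $l!$.

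## References

[1] B. Bonet. Instrumentality tests revisited. In *Proc. of UAI*, Volume 17, 2001. arXiv:1301.2258.

[2] A. Boushehrian, M.R. Badri, S. Akbari and N. Kiyavash. Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802, 2026.

[3] J.A. De Loera, J. Rambau and F. Santos. Triangulations: Structures for Algorithms and Applications. Springer, 2010.

[4] F. Gunsilius. Nontestability of instrument validity under continuous treatments. *Biometrika*, Volume 108, 2021.

[5] H. Kaido and K. Ponomarev. Testing exclusion and shape restrictions in potential outcomes models. arXiv:2512.20851, 2025.

[6] D. Kédagni and I. Mourifié. Generalized instrumental inequalities: testing the instrumental variable independence assumption. *Biometrika*, Volume 107, 2020.

[7] T. Kitagawa. The identification region of the potential outcome distributions under instrument independence. *Journal of Econometrics*, Volume 225, 2021.

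[8] S. Kwon and J. Roth. Testing mechanisms. arXiv:2404.11739, 2024.

[9] R.E. Miranda. On the falsification of instrumental variable models for heterogeneous treatment effects. arXiv:2601.14464, 2026.

[10] J. Pearl. On the testability of causal models with latent and instrumental variables. In *Proc. of UAI*, Volume 11, pages 435–443, 1995.

[11] S. Pironio. Lifting Bell inequalities. *Journal of Mathematical Physics*, Volume 46, 2005.

[12] Y. Song, F.R. Guo, K.C.G. Chan and T.S. Richardson. The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510, 2024.

[13] T. Van Himbeeck, J.B. Brask, S. Pironio, R. Ramanathan, A.B. Sainz and E. Wolfe. Quantum violations in the Instrumental scenario and their relations to the Bell scenario. *Quantum*, Volume 3, article 186, 2019.

[14] G.M. Ziegler. Lectures on 0/1-polytopes. In *Polytopes: Combinatorics and Computation*. Birkhäuser, 2000.
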